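# An Accuracy Hierarchy for Distribution-Independent Evolvability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman (2011) proved that conjunctions, which are weakly evolvable, are not evolvable distribution-independently with Boolean loss. In Valiant's model a small advantage therefore cannot be boosted to vanishing error. We show that boosting fails even when the starting algorithm is nearly perfect and almost no improvement is requested. For every error $\epsilon(n)$ between $2^{-(\log n)^{1/5}}$ and $1/4$, and every $\epsilon'=o(\epsilon)$, we construct a class of monotone conjunctions over a subset of the hypercube that is evolvable distribution-independently to error $\epsilon$ but not to error $\epsilon'$.

For large-margin halfspaces, dividing the error by $K$ can raise the cost from polynomial to $n^{K^{\Omega(1)}}$. In particular, there is a class on $\mathrm{poly}(N)$ bits that evolves to error $N^{-100}$ with quasi-polynomial resources and needs resources $2^{N^{\Omega(1)}}$ for error $N^{-101}$. The separations are unconditional. They rest on a new evolution algorithm for threshold functions that have been intersected with a conjunction encoding their own description.

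## 1 Introduction

In distribution-independent PAC learning the target accuracy hardly matters. Schapire [17] showed that any noticeable advantage can be converted efficiently into arbitrarily small error, and Aslam and Decatur [1] proved the same for statistical queries. A booster reweights the examples so that the current mistakes become prominent.

An evolving organism in Valiant's model [19] cannot do this. Under Boolean loss its only feedback is the correlation of a hypothesis with the target, and the model is equivalent to learning from correlational statistical queries (CSQ) [9]. Such queries do not reveal the distribution of the inputs. Feldman [11] showed that this is a real obstacle to boosting.

His example starts from an algorithm that barely beats guessing. It leaves open the possibility that an algorithm with small error can always be improved further. We rule this out.

### 1.1 Prior Work

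Weak distribution-independent evolvability is characterized by low-weight threshold representations [9], so conjunctions are weakly evolvable. By [11], conjunctions of $\omega(1)$ variables are not evolvable to any error $o(1)$. The same paper shows that with quadratic loss all large-margin halfspaces evolve monotonically to any accuracy. In its survey of positive results, the only concrete class evolvable with Boolean loss over all distributions is the class of single points [10].

Later CSQ lower bounds, due to Gollakota, Karmalkar and Klivans [12], apply to classes of high threshold degree or to agnostic learning; see also [8]. Chen, Koehler, Moitra and Yau [5] connected CSQ learning with Massart noise. For that noise model, Diakonikolas et al. [7] proved a limit on black-box boosting. We know of no earlier class that is CSQ learnable distribution-independently to a vanishing error $\epsilon$ but not to error $\epsilon^2$.

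Two natural attempts at such a class fail. One cannot put a hard problem on a small fixed part of the domain, because the distribution may concentrate there. Nor can one rely on a pointwise polynomial approximation of the target, because composing it with a fixed univariate polynomial squares its error.

### 1.2 Our Results

Below, evolvability is distribution-independent and uses Boolean loss. The resources are polynomial in $n$ unless stated otherwise.

**Theorem 1.1** *Let $2^{-(\log n)^{1/5}}\le\epsilon(n)\le 1/4$ and $0<\epsilon'(n)=o(\epsilon(n))$. There are a domain $X_n\subseteq\{0,1\}^{\mathrm{poly}(n)}$ and a class of monotone conjunctions over $X_n$ that is evolvable to error $\epsilon$ but not to error $\epsilon'$.*

**Theorem 1.2** *Let $\epsilon$ be as above, and let $K(n)\to\infty$ with $K\le 2^{(\log n)^{1/5}}$. There are a domain $X_n\subseteq\{0,1\}^{\mathrm{poly}(n)}$ and a class of halfspaces over $X_n$, with integer weights of total size at most $n$, that is evolvable to error $\epsilon$ and requires resources $n^{\Omega(K^{1/13})}$ for error $\epsilon/K$.*

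**Corollary 1.3** *For all constants $0<c_1<c_2$ there is a class over $\{0,1\}^{\mathrm{poly}(N)}$ that is evolvable to error $N^{-c_1}$ with resources $2^{O(\log^5N)}$ and requires resources $2^{N^{\Omega(1)}}$ for error $N^{-c_2}$.*

The same statements hold for CSQ learning. In contrast, the classes of both theorems evolve to every accuracy under quadratic loss [11, Theorem 4.6].

Each class is specified by a string of length $\mathrm{poly}(n)$, found by the probabilistic method. The evolution algorithm receives this string as advice. The lower bounds allow arbitrary advice and unlimited computation.

The construction intersects each concept of a hard class with a rarely satisfied conjunction, its *mask*. The variables of the mask form a codeword that encodes the concept. If the mask is satisfied at its natural rate, the hard problem survives on a small fraction of the distribution. A distribution that puts much more weight on positive examples must either have heavy points, which can be found and memorized, or bias many variables of the mask. In the second case we decode the target from the biased variables.

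## 2 Preliminaries

Logarithms are binary, and $n$ is a sufficiently large power of two. Concepts take values in $\{-1,1\}$. A randomized Boolean hypothesis is identified with its expectation $h:X\to[-1,1]$. Its *performance* for a target $f$ and a distribution $D$ is $\langle f,h\rangle_D=\mathbf E_D[fh]$, and its *error* is $(1-\langle f,h\rangle_D)/2$. For a signed measure $\nu$ we write $\nu(g)=\sum_z\nu(z)g(z)$.

### 2.1 Correlational Queries

A correlational query is a function $\phi:X\to[-1,1]$. An oracle of tolerance $\tau$ returns some value within $\tau$ of $\langle f,\phi\rangle_D$. A learning algorithm must succeed for every target in the class, every distribution and all valid answers.

### 2.2 Evolvability

We use the selection rule `SelNB` of [11, Definition 2.2]. In each generation a mutation algorithm produces a pool of candidate representations. The performance of each candidate, and of the current representation, is estimated from a fresh sample. For a tolerance $t$, a candidate is *beneficial* if its estimated gain is at least $t$, and *neutral* if its estimated change is less than $t$ in absolute value. A beneficial candidate is selected if there is one, and a neutral one otherwise, in proportion to frequency in the pool.

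A class is *evolvable to error $\epsilon$ with resources $T$* if, for every target, distribution and initial representation, the hypothesis after a prescribed number of generations has error at most $\epsilon$ with probability at least $1-\epsilon$. Here $T$ bounds the number of generations, the pool and sample sizes, the running time and $1/t$.

We need Feldman's equivalence [9] at a fixed accuracy. For completeness we include a proof along his lines.

**Lemma 2.1** *Let $\epsilon\le1/4$.*

1. *If $C$ is evolvable to error $\epsilon$ with resources $T$, then a randomized algorithm making $\mathrm{poly}(T)$ correlational queries of tolerance $1/\mathrm{poly}(T)$ achieves error $\epsilon$ with probability at least $2/3$.*
2. *If a deterministic CSQ algorithm with running time $T$ and tolerance $1/T$ achieves error $\epsilon/4$, then $C$ is evolvable to error $\epsilon$ with resources $\mathrm{poly}(T/\epsilon)$.*

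**Proof:** (1) An empirical performance is determined by a binomial variable with parameter $(1+\langle f,h\rangle_D)/2$. Replacing the correlation by an oracle answer changes its law by at most $T\tau$ in total variation. There are at most $T(T+1)$ such variables, so $\tau=1/(24T^3)$ suffices.

(2) Put $\tau=1/T$ and $t=\tau/4$. A representation consists of a hypothesis and a clocked control state. The mutation algorithm offers either a single candidate, or a *common* candidate and a *rare* one. The rare one has probability $\epsilon/(4g)$, where $g$ is the number of generations. With polynomial pool and sample sizes, the following hold throughout, except with probability $3\epsilon/4$:

- every estimated gain is accurate to $t\min\{\tau,\epsilon\}/10$;
- every offered candidate appears in the pool;
- the common candidate is selected whenever both are neutral.

A single candidate within $t/2$ of the current hypothesis at every point is neutral. We can therefore move between any two hypotheses in $O(1/t)$ generations.

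To answer a query $\phi$, move to the hypothesis $0$. Offer $0$ as the common candidate and $\pm\phi/j$ as the rare one, with different control states. The outcome compares $\pm\langle f,\phi\rangle_D$ with $j\tau/4$, up to an error of $\tau/10$. Doing this for both signs and all $j\le4T$ determines the correlation within $\tau$.

When the algorithm outputs $h$, move to $h$ and *rest*. While resting, the rare candidate is the current representation. The common one is $(1-\frac{t}{1-\epsilon})h$, with a control state that restarts the simulation. If $h$ has error at most $\epsilon/4$, the common candidate loses at least $t(1+\epsilon/2)$ in performance, and the rest continues. If $h$ has error above $\epsilon$, it loses at most $t(1-\epsilon)$, and the simulation restarts.

From any representation a rest begins within $G=\mathrm{poly}(T)$ generations. Take $g=\lceil6G/\epsilon\rceil$. Given its hypothesis, the first rest has geometric or infinite length, so its length equals $j$ with probability at most $1/j$. It thus ends in the last $G$ generations with probability at most $G/(g-2G)\le\epsilon/4$. If it ends earlier, a complete simulation follows and gives error at most $\epsilon/4$. If it has not ended, its hypothesis has error at most $\epsilon$. ∎

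## 3 Lower Bounds for Masked Classes

We first define the masking operation. We then apply it to two classes whose hardness it preserves.

**Definition 3.1** *A threshold class with parameters $(L,W,\kappa)$ consists of concepts $f_s$ on $\{0,1\}^{\ell_0}$, indexed by $s\in\{0,1\}^{\kappa\log n}$, and a set $\Phi$ of at most $n^3$ features. The features have values in $\{0,1\}$ and include the constant $1$. We require that:*

- *for each $s$ there is $Q_s=\sum_{\phi\in\Phi}w_\phi\phi$, with integer weights and $\sum|w_\phi|\le W$, such that $f_s=1$ exactly when $Q_s<0$;*
- *features and concepts can be evaluated in time $\mathrm{poly}(n)$;*
- *$W,\kappa,\ell_0$ and $\log n$ are at most $L$.*

Fix such a class and a number $0<\delta\le1/4$. We assume throughout that
$$\log L\le2(\log n)^{1/5},\qquad \log(1/\delta)\le2(\log n)^{1/5}.\tag{1}$$

**Parameters.** Let $r=\lceil8\log L\rceil$ and $p=2^{-r}$. Let $m$ be the least integer with $(1-p)^m\le\delta$, and let $d$ be the least even integer with $d\ge8(1+\ln(1/\delta))$. Then
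$$(1-p)^m\ge\delta/2,\qquad mp\le d/8,\qquad m+1\le L^9,\qquad 20\le d<L.$$
Set
$$k=\lceil24(d+1)\log L\rceil,\quad \lambda=\Big\lfloor\frac{\log n}{(k+1)(d+1)}\Big\rfloor,\quad a=\Big\lceil\frac{\kappa\log n}{\lambda}\Big\rceil,\quad A=ka.$$
Let $F$ be the field with $2^\lambda$ elements, and let $V=F^{k+1}$. By (1), $\lambda=\Omega((\log n)^{2/5})$. Hence $|F|\ge m$, $2^k\le n$ and $|V|^{d+1}\le n$. Also
$$A=O(\kappa d^3\log^2L)=O(\kappa\log n),\tag{2}$$
so $A\le L^3$.

**The code.** We use the code of Parvaresh and Vardy [15]. Fix distinct $\xi_1,\dots,\xi_m\in F$ and an irreducible polynomial $E$ of degree $a$ over $F$. Encode $s$ injectively as a polynomial of degree less than $a$, and put $s^{(i)}=s^{2^i}\bmod E$. Define
$$V_s=\big\{\big(\xi_j,s^{(0)}(\xi_j),\dots,s^{(k-1)}(\xi_j)\big):j\in[m]\big\}\subseteq V.$$

**The mask.** An input is a pair $z=(x,\omega)\in\mathbb F_2^{\ell}$, where $x$ has $\ell_0$ bits and $\omega$ has $5m\log n$ bits. Thus $\ell+2\le L^{11}$. For each $v\in V$ choose an independent, uniformly random affine map $\alpha_v:\mathbb F_2^\ell\to\mathbb F_2^r$. Let $y_v(z)$ be the indicator of $\alpha_v(z)=0$, and write $y_T=\prod_{v\in T}y_v$. The *masked concept* is defined by
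$$f_s^*(z)=1\iff f_s(x)=1\ \text{ and }\ y_v(z)=0\text{ for all }v\in V_s.$$
Equivalently, $f^*_s=1$ exactly when the integer
$$Q^*_s=Q_s+W\sum_{v\in V_s}y_v$$
is negative.

**Lemma 3.2** *With probability at least $1-1/n$ over the maps, the following holds. For every fixed $x$ and uniform $\omega$, any $2m$ of the variables $y_v(x,\omega)$ are independent with mean $p$.*

**Proof:** A set of $2m$ maps involves $2mr$ random linear forms in $\omega$. They are linearly dependent with probability at most $2^{2mr-5m\log n}\le n^{-3m}$. There are at most $n^{2m}$ such sets. ∎

We fix maps that satisfy both this lemma and Lemma 4.3 below.

### 3.1 Two Classes That Remain Hard

Let $M\ge8$ be even. Let $x=(x_1,\dots,x_M)$ with $x_i\in\mathbb F_2^{1+\log n}$. For $j\in\mathbb F_2^{\log n}$, let $b_{i,j}(x)\in\{0,1\}$ be the inner product of $(1,j)$ and $x_i$ modulo 2. For $s=(s_1,\dots,s_M)$ put $B_s=\sum_ib_{i,s_i}$.

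Fix $B^*\in\{0,M/2\}$, and let $f_s=1$ exactly when $B_s=B^*$. Take as features the constant $1$ and the products $b_{i,j}b_{i',j'}$, and take $Q_s=(B_s-B^*)^2-1$. This is a threshold class with
$$W=3M^2,\qquad \kappa=M,\qquad L=3M^2\log n.\tag{3}$$
Let $U$ be the uniform distribution on $\mathbb F_2^\ell$, and let $P=\Pr_U[B_s=B^*]$. Then $P=2^{-M}$ if $B^*=0$, and $P\ge1/(2M)$ if $B^*=M/2$.

As in [11, Lemma 3.3], we choose distributions under which the target looks like a constant plus a function of high degree. The counting step is the standard one for orthogonal families [4, 18].

**Theorem 3.3** *Let $\epsilon_1=\delta P/(2M^2)$ and assume $\epsilon_1\ge1/n$. Suppose a randomized algorithm learns $\{f_s^*\}$ to error $\epsilon_1$ with probability at least $2/3$, using $q$ correlational queries of tolerance $\tau$. Then $q/\tau^2\ge n^{M-4}/4$.*

**Proof:** Put $\rho=1-4/M^2$ and
$$\psi_s=(-1)^{B_s-B^*}\Big(1-\frac{(B_s-B^*)^2}{M^2}\Big),\qquad G_s=\psi_s\prod_{v\in V_s}(1-y_v).$$
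We have $|\psi_s|\le1$. Moreover, $\psi_s=1$ when $B_s=B^*$, and $\psi_s\le\rho$ otherwise. So $G_s-\rho$ equals $4/M^2$ where $f_s^*=1$, and is at most $0$ elsewhere.

Let $\chi_i=(-1)^{b_{i,s_i}}$. The function $\psi_s$ is $\prod_i\chi_i$ times a quadratic polynomial in the $\chi_i$. Each of its Fourier characters therefore involves at least $M-2$ blocks, and determines $s_i$ on those blocks. It follows that $\mathbf E_U\psi_s=0$, and that $\psi_s$ and $\psi_{s'}$ are orthogonal if $s$ and $s'$ differ in at least three blocks.

By Lemma 3.2, the expectation over $\omega$ of one mask, or of a product of two masks, does not depend on $x$. The same two conclusions thus hold for the functions $G_s$. Each index is within two blocks of at most $n^4$ indices. A greedy choice gives a set $\mathcal S$ of at least $n^{M-4}$ indices whose functions $G_s$ are pairwise orthogonal.

The positive part of $G_s-\rho$ has expectation $\pi=4(1-p)^mP/M^2\ge4\epsilon_1$. Consequently
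$$c:=\mathbf E_U|G_s-\rho|=\rho+2\pi\in[3/4,5/4],$$
independently of $s$. Let $D_s=U\cdot|G_s-\rho|/c$. For every $\phi$,
$$\langle f^*_s,\phi\rangle_{D_s}=\big(\langle G_s,\phi\rangle_U-\rho\,\mathbf E_U\phi\big)/c.\tag{4}$$

Let the oracle answer $-\rho\,\mathbf E_U\phi/c$ whenever this is valid, and the true value otherwise. Fix the coins of the algorithm, and consider the run in which every answer has the first form. By (4) and Bessel's inequality, each answer in this run is invalid for at most $2/\tau^2$ indices in $\mathcal S$.

Let $h$ be the output of this run. For all but $1/\pi^2\le n^2$ indices we have $|\langle G_s,h\rangle_U|\le\pi$. For those indices, (4) gives $\langle f^*_s,h\rangle_{D_s}\le1-\pi/c$, so the error is at least $\pi/(2c)>\epsilon_1$.

Thus, for each choice of coins, the algorithm succeeds for at most $2q/\tau^2+n^2$ indices. Averaging gives $2q/\tau^2+n^2\ge\frac23n^{M-4}$, and the claim follows. ∎

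## 4 Evolvability of Masked Classes

We now show that masking makes every threshold class learnable to a small error, over all distributions.

**Theorem 4.1** *For any threshold class and any $\delta$ satisfying (1), the masked class is learnable to error $8AW\delta$ by a deterministic CSQ algorithm whose running time and inverse tolerance are $\mathrm{poly}(n)$. If in addition*
$$\kappa\log^4(1/\delta)\log^3L=O(\log n),\tag{5}$$
*then the same holds with error $8W\delta$.*

Set $\eta=\delta L^{-10(d+1)}$ and $\theta=\eta^2/n^2$. Then $1/\eta\le L^{11(d+1)}$ and $1/\theta\le n^3$. All queries have tolerance $\theta/8$.

The first step finds the heavy points by Reed–Solomon hashing, as in [14].

**Lemma 4.2** *Using correlational queries, one can find in polynomial time a set $Y$ containing every $z$ with $D(z)\ge\theta$, together with the target's values on $Y$.*

**Proof:** Regard $z$ as a polynomial of degree less than $\ell$ over a field of characteristic two and size between $4\ell/\theta$ and $8\ell/\theta$. For each pair $(\xi,\beta)$ of field elements and each $i\in[\ell]$, query the indicator of $\{z':z'(\xi)=\beta,\ z'_i=1\}$. For each pair form a candidate point, whose $i$th bit is 1 exactly when the answer has absolute value at least $\theta/2$.

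Suppose $D(z)\ge\theta$. Distinct polynomials agree at fewer than $\ell$ elements. So for some $\xi$, the points $z'\ne z$ with $z'(\xi)=z(\xi)$ have total mass at most $\theta/4$. The candidate for $(\xi,z(\xi))$ is then $z$.

Finally query the indicator of each candidate, and keep the candidate if the answer has absolute value at least $\theta/2$. The sign of the answer is its label. ∎

Call a signed measure $\nu$ *light* if $\sum_z|\nu(z)|\le1$ and $\max_z|\nu(z)|\le\theta$. Call $T\subseteq V$ *short* if $1\le|T|\le d+1$. There are at most $n$ short sets. Write $\bar y_T=y_T-p^{|T|}$.

The next lemma says that a light measure can bias only a few disjoint short sets. It is an extractor property in the spirit of Chor and Goldreich [6]. It holds for all light measures at once, including those that depend on the maps.

**Lemma 4.3** *With probability at least $1-1/n$ over the maps, the following holds for every light $\nu$. Any family of pairwise disjoint short sets $T$ with $|\nu(\bar y_T)|\ge\eta$ has a union of size at most $L^{23(d+1)}$.*

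**Proof:** Let $u=\lceil64\ln n/\eta^2\rceil$ and $\Gamma=(\ell+2)u+\log n$. A *sample* $\sigma$ is a sequence of $u$ pairs $(c_i,z_i)\in\{-1,0,1\}\times\mathbb F_2^\ell$, and $\sigma(g)=\frac1u\sum_ic_ig(z_i)$. Call $\sigma$ *generic* if, for every $j\in[d+1]$, the function $\bar y_T$ formed from $j$ fresh random maps satisfies
$$\Pr\big[|\sigma(\bar y_T)|\ge\eta/2\big]\le1/(2n).$$
This notion does not depend on the maps $\alpha_v$.

Consider the event that some generic sample has $\Gamma$ disjoint short sets with $|\sigma(\bar y_T)|\ge\eta/2$. Disjoint sets use independent maps, so this event has probability at most
$$2^{(\ell+2)u}\,n^\Gamma(2n)^{-\Gamma}=1/n.$$
Fix maps for which it does not occur.

Given a light $\nu$, draw the pairs of a sample independently. Each pair equals $(\operatorname{sign}\nu(z),z)$ with probability $|\nu(z)|$, and equals $(0,0)$ with the remaining probability. For any fixed $g$ with $|g|\le1$, Hoeffding's inequality gives
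$$\Pr\big[|\sigma(g)-\nu(g)|\ge\eta/4\big]\le2/n^2.\tag{6}$$

For fresh affine maps, the values $\bar y_T(z)$ are pairwise independent and have mean zero. Hence $\mathbf E[\nu(\bar y_T)^2]\le\sum_z\nu(z)^2\le\theta$. Chebyshev's inequality and (6) now show that $|\sigma(\bar y_T)|\ge\eta/2$ has probability at most $18/n^2$ over the sample and the fresh maps. By Markov's inequality, the sample fails to be generic with probability at most $36(d+1)/n$.

For the fixed maps, (6) shows that $|\sigma(\bar y_T)-\nu(\bar y_T)|<\eta/4$ for all short $T$, except with probability $2/n$. Some generic sample therefore has this property. So the family has fewer than $\Gamma$ members. Finally, $(d+1)\Gamma\le L^{22(d+1)+14}\le L^{23(d+1)}$. ∎

The decoding step is the argument of Parvaresh and Vardy [15], in the simple form used by Guruswami, Umans and Vadhan [13].

**Lemma 4.4** *Given $H\subseteq V$ with $|H|<2^k$, one can compute in time $\mathrm{poly}(n)$ a list containing every $s$ with $|V_s\cap H|\ge A$.*

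**Proof:** By linear algebra, find a nonzero multilinear polynomial $\Psi$ in $k$ variables over $F$ that vanishes on the last $k$ coordinates of every point of $H$. The univariate polynomial $\Psi(s^{(0)},\dots,s^{(k-1)})$ has degree less than $ka=A$. If $|V_s\cap H|\ge A$, it has $A$ distinct roots and is therefore zero.

In the field of polynomials modulo $E$, the element $s$ is then a root of $\Psi(\zeta,\zeta^2,\dots,\zeta^{2^{k-1}})$. This polynomial in $\zeta$ has degree less than $2^k$. It is nonzero because distinct multilinear monomials give distinct powers of $\zeta$. In characteristic two its roots can be found in deterministic polynomial time [3]. ∎

**Proof of Theorem 4.1:** Let $f^*_s$ be the target, and compute $Y$ by Lemma 4.2. For $I\subseteq V$ define
$$\nu_I(z)=-f^*_s(z)\,D(z)\,\mathbf 1[z\notin Y]\prod_{v\in I}(1-y_v(z)).$$
A *multiplier* is a function in $\Phi\cup\{y_v:v\in V\}$. For every multiplier $g$ the measure $g\nu_I$ is light, and $\nu_I(g\bar y_T)$ can be estimated by one query.

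**The algorithm.** Given $I$ and $g$, mark each short set $T$ whose estimate has absolute value at least $2\eta$. Let $H(I,g)$ be the union of a maximal disjoint family of marked sets. Lemma 4.3 gives $|H(I,g)|\le L^{23(d+1)}$. By maximality,
$$|\nu_I(g\,y_T)-p^{|T|}\nu_I(g)|\le3\eta\quad\text{if }|T|\le d+1\text{ and }T\cap H(I,g)=\emptyset.\tag{7}$$

For the first claim of the theorem, let $\mathcal I=\{\emptyset\}$. For the second, start from $\{\emptyset\}$ and add $I\cup\{v\}$ whenever $I\in\mathcal I$, $|I|<A$ and $v\in H(I,1)$. Then $|\mathcal I|\le2^{kA+1}$, which is polynomial by (2) and (5).

For each $I\in\mathcal I$ and each multiplier $g$, apply Lemma 4.4 to $I\cup H(I,g)$, which has size less than $2^k$. Collect the masked concepts on all the lists. Add the hypothesis $h_0$ that is correct on $Y$ and equals $-1$ elsewhere. Query all these hypotheses and output the one with the largest answer. Its error exceeds that of the best one by at most $\theta/8\le\delta$.

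**The analysis.** If $s$ appears on a list, we are done. Otherwise
$$|V_s\cap(I\cup H(I,g))|<A\quad\text{for all }I\in\mathcal I\text{ and all multipliers }g.\tag{8}$$
Choose $I$ maximal among the members of $\mathcal I$ that are contained in $V_s$, and let
$$I'=(V_s\cap H(I,1))\setminus I.$$
By (8), $|I|<A$ and $|I'|<A$. For the larger family $\mathcal I$, maximality gives $I'=\emptyset$. It therefore suffices to show that $h_0$ has error at most $7W\delta(1+|I'|)$.

Let $\mathcal G$ consist of the constant $1$, the features used by $Q_s$, and the functions $y_v$ with $v\in I'$. Let
$$J=I\cup\bigcup_{g\in\mathcal G}\big(V_s\cap H(I,g)\big).$$
By (8), $|J|\le A(1+W+A)\le3L^6$, so $p|J|\le1/2$.

We bound the mask from above by a low-degree polynomial that ignores $J$. Such polynomials are the standard tool for showing that limited independence fools a function [2, 16]. Put $Z=\sum_{v\in V_s\setminus J}y_v$, and take the truncated inclusion–exclusion sum
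$$R=\sum_{T\subseteq V_s\setminus J,\ |T|\le d}(-1)^{|T|}y_T.$$
Since $d$ is even, $R=1$ when $Z=0$, and $R=\binom{Z-1}{d}\ge0$ when $Z\ge1$. In particular $ZR=(d+1)\binom Z{d+1}$.

On positive examples, $R=1$ and $Q_s^*\le-1$, and every $y_v$ with $v\in I$ vanishes. On negative examples, $RQ^*_s\ge0$. Hence
$$\Pr_D[h_0\ne f_s^*]=\Pr_D[f_s^*=1,\ z\notin Y]\le\nu_I(RQ_s^*).\tag{9}$$

Let $\mathbb E$ denote expectation when the $y_v$ are independent bits of mean $p$. Since $mp\le d/8$,
$$\mathbb E[ZR]\le(d+1)\Big(\frac{emp}{d+1}\Big)^{d+1}\le(d+1)e^{-(d+1)}\le\delta.$$
Also $(1-p)^{m-|J|}\le\delta/(1-p|J|)\le2\delta$. These two bounds give
$$\mathbb E R\le3\delta,\qquad \sum_{v\in V_s}\mathbb E[y_vR]=p|J|\,\mathbb ER+\mathbb E[ZR]\le\tfrac52\delta.\tag{10}$$

The polynomial $R$ has at most $L^{9d}$ terms. Put $\Delta=3\eta L^{9d}$, so that $m\Delta\le\delta/2$. We now bound the terms of
$$\nu_I(RQ_s^*)=\sum_\phi w_\phi\,\nu_I(\phi R)+W\sum_{v\in V_s}\nu_I(y_vR).$$

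- If $g\in\mathcal G$, the monomials of $R$ avoid $H(I,g)$. By (7) and (10), $|\nu_I(gR)|\le\mathbb ER+\Delta\le4\delta$. This covers the features of $Q_s$ and the variables in $I'$.
- If $v\in I$, then $\nu_I(y_vR)=0$.
- If $v\in V_s\setminus(I\cup I')$, the monomials of $y_vR$ have degree at most $d+1$ and avoid $H(I,1)$. Since $\mathbb E[y_vR]\ge0$, inequality (7) gives $\nu_I(y_vR)\le\mathbb E[y_vR]+\Delta$. By (10), these terms sum to at most $3\delta$.

Substituting into (9) bounds the error of $h_0$ by $4W\delta+4W\delta|I'|+3W\delta\le7W\delta(1+|I'|)$. ∎

It remains to choose the parameters. We use the classes of Section 3.1, with $W,\kappa,L$ as in (3). Let $X_n$ be the image of the injective map that lists the bits of $z$, the values of all multipliers, and the complements of these values. Over $X_n$, each $f_s^*$ is a halfspace of total weight at most $W(m+1)\le n$. When $B^*=0$, it is a monotone conjunction.

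**Proof of Theorem 1.1:** Let $K=\epsilon/\epsilon'$ and $B^*=0$. Let $M$ be the largest even integer not exceeding $\min\{\frac12\log K,\log\log n\}$, and let $\delta=\epsilon/(32W)$. Conditions (1) and (5) hold. Theorem 4.1 gives a CSQ algorithm with error $\epsilon/4$, and Lemma 2.1 gives evolvability to error $\epsilon$.

On the other hand, $\epsilon_1=\epsilon2^{-M}/(192M^4)\ge\max\{\epsilon',1/n\}$ for large $n$. By Theorem 3.3 and Lemma 2.1, error $\epsilon'$ requires resources $n^{\Omega(M)}=n^{\omega(1)}$. ∎

**Proof of Theorem 1.2:** Let $M$ be the largest even integer not exceeding $K^{1/13}$, and let $B^*=M/2$. Then $\epsilon_1\ge\delta/(4M^3)$.

If $K\le\log^2n$, take $\delta=\epsilon/(32W)$. Condition (5) holds because $2/13+4/5<1$. Here $\epsilon_1=\Omega(\epsilon/M^5)$.

If $K>\log^2n$, take $\delta=c_0\epsilon/(M^3\log n)$, where $c_0$ is a small absolute constant. By (2), $8AW\delta\le\epsilon/4$. Here $\epsilon_1=\Omega(\epsilon/(M^6\sqrt K))$.

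In both cases $\delta\ge\epsilon_1\ge\epsilon/K\ge1/n$ for large $n$, and (1) holds. Theorem 4.1 gives CSQ error $\epsilon/4$, and Theorem 3.3 gives the lower bound $n^{\Omega(M)}$ at error $\epsilon/K$. Lemma 2.1 transfers both statements to evolvability. ∎

**Proof of Corollary 1.3:** Apply Theorem 1.2 with $\log n=\lceil(c_2\log N)^5\rceil$, $\epsilon=N^{-c_1}$ and $K=N^{c_2-c_1}$. Use $z$ itself as the input. Its length is at most $L^{11}=\mathrm{poly}(N)$. ∎

**Remark 4.5** *Theorem 1.1 allows $\epsilon/\epsilon'$ to grow arbitrarily slowly, but it does not separate two constant errors. We also do not decide whether the class of all conjunctions on the full hypercube is evolvable to constant error.*
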